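# A Contraction Proof of Lipschitz Stability in Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the stability theorem of Dontchev, Hager, Poore, and Yang for optimal control problems with endpoint constraints and with equality and inequality control constraints. The hypotheses are theirs: twice continuously differentiable data, uniform independence of the control constraint gradients, controllability, and $L^2$ coercivity on the null space of the linearized equality constraints. Under these hypotheses, a solution of the first-order conditions persists under small perturbations, satisfies a Lipschitz estimate in the uniform norms, and yields a strict local minimizer. The state, the control, and all the multipliers are obtained together as the fixed point of one explicit contraction.

**Key Words.** Stability, Sufficient optimality conditions, Two-norm discrepancy, Contraction mapping.

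**AMS Classification.** 49K40, 90C31.

## 1. Introduction

This paper gives a new proof of the main stability result of Dontchev, Hager, Poore, and Yang [4, Theorem 4]. For a smooth control problem satisfying independence, controllability, and coercivity assumptions, that theorem provides a strict local minimizer of each nearby problem, together with a Lipschitz estimate for the minimizer and its multipliers. The difficulty is that the problem is differentiable in $L^\infty$ but coercive only in $L^2$.

The proof in [4], which builds on [3], applies Robinson's implicit function theorem [15]. This requires solving a linear-quadratic problem in $L^2$, producing its multipliers, and estimating them one at a time. A pointwise coercivity lemma and a second quadratic program then convert the $L^2$ estimates into uniform ones. Minimality is obtained by showing that the three assumptions survive perturbation and invoking a separate sufficiency theorem. For later developments, including necessity of the assumptions, mixed constraints, and feedback, see [5], [6], [13], and the survey [11]. To our knowledge, the existing proofs of the theorem all pass through the linear-quadratic problem. The proof below uses none of these steps.

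In Section 2 we treat an abstract problem by means of two observations. First, two elementary row operations turn the first-order conditions into a variational inequality whose linearization is strongly monotone in $L^2$. Second, an $L^2$ contraction that is the sum of a multiplication operator and a smoothing operator is also a contraction in a norm equivalent to that of $L^\infty$. Banach's fixed point theorem then gives existence and stability for all the unknowns at once. Minimality follows from a Taylor expansion.

The ingredients have a history. The projection iteration for strongly monotone inequalities is that of Lions and Stampacchia [12]. Row operations of the kind used here appear in the work of Chen and Wei [1] on smooth finite-dimensional saddle point systems, and they are related to the augmented Lagrangians of Di Pillo and Grippo [2]. Lemma 2 is classical (see [8] and [9]), and the two-norm Taylor argument follows Maurer [14]. Dunn and Tian [7], [16] exploit the splitting of a Hessian into a multiplication and an integral operator, both for sufficient conditions and for the gradient projection method. The inequality in Lemma 1 is of the Doeblin–Fortet type familiar in ergodic theory [10]. Its proof uses variations on small sets, as does that of [4, Lemma 2]. Our contribution is to combine these devices on the full primal-dual system.

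In Section 3 we put the control problem into the abstract form, and in Section 4 we deduce Theorem 4 and Corollary 2 of [4]. The sufficiency results for control problems in Theorems 2 and 3 of [4] are the special case with no perturbation. The abstract sufficiency theorem of [4] is neither used nor reproved, and we do not revisit the numerical applications. Apart from calculus and linear differential equations, we use only the open mapping theorem and the contraction principle.

## 2. An Abstract Stability Result

Each space in this section is a finite product of Euclidean spaces and spaces $L^r(E)$, where the sets $E\subset[0,1]$ are measurable and $r=2$ or $\infty$. An element is written $(\xi,v)$, where $\xi$ collects the Euclidean components. Extending functions by zero and regarding $\xi$ as a constant function, we view each element as a vector-valued function on $[0,1]$, with $L^r$-norm $\|\cdot\|_r$. Thus each space $X$ has two versions $X_\infty\subset X_2$, we have $\|\cdot\|_2\le\|\cdot\|_\infty$, and $X_2$ is a Hilbert space with inner product $\langle\cdot,\cdot\rangle$. The same symbols $\|\cdot\|_r$ denote operator norms.

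A *multiplication* operator has the form $(\xi,v)\mapsto(0,M(\cdot)v(\cdot))$, where $M(\cdot)$ is a bounded measurable matrix. A linear operator is *smoothing* if it is bounded from the 2-norm to the $\infty$-norm. An operator is *split* if it is the sum of a multiplication operator and a smoothing operator.

Split operators are bounded in both norms. Composing a smoothing operator on either side with a split operator gives a smoothing operator, so sums and products of split operators are split. The identity and the coordinate projections and injections are split.

**Lemma 1.** *If $Q$ is a split operator on $X$ and $\|Q\|_2\le\theta$, then there is a constant $c$ such that*

$$\|Qw\|_\infty\le\theta\|w\|_\infty+c\|w\|_2\qquad\text{for all } w\in X_\infty. \tag{1}$$

*Proof.* Write $Q=M+S$, where $M$ is a multiplication operator and $\|Sw\|_\infty\le c\|w\|_2$. It suffices to show that $\|Mw\|_\infty\le\theta\|w\|_\infty$.

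Let $w=(\xi,v)$ and $s<\|Mw\|_\infty$. There are sets $E$ of arbitrarily small measure $e>0$ on which $|M(t)v(t)|>s$. The element $w_E=(0,1_Ev)$ satisfies $\|w_E\|_2\le\sqrt e\,\|w\|_\infty$. Taking the $L^2$-norm over $E$ in the identity $Mw_E=Qw_E-Sw_E$ gives

$$s\sqrt e\le\|Qw_E\|_2+\sqrt e\,\|Sw_E\|_\infty\le(\theta+c\sqrt e)\sqrt e\,\|w\|_\infty .$$

Dividing by $\sqrt e$ and letting $e\to0$, we obtain $s\le\theta\|w\|_\infty$. □

Now let $Z$ and $Y$ be spaces of the above type, and put $X=Z\times Y$. Some of the function components of $Y$ are designated as *inequality components*, and $P$ is the orthogonal projection that sets them to zero. For a parameter $p$ in a topological space, consider the problem

$$\text{minimize } C_p(z)\quad\text{subject to}\quad Ph_p(z)=0,\quad (\mathrm{Id}-P)h_p(z)\le0, \tag{2}$$

where $C_p$ and $h_p$ map an open subset of $Z_\infty$ into $R$ and $Y_\infty$, respectively. With the Lagrangian $\mathcal L_p(z,y)=C_p(z)+\langle y,h_p(z)\rangle$, the first-order conditions are

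$$\nabla_z\mathcal L_p(z,y)=0,\qquad h_p(z)\in N(y). \tag{3}$$

Here $h\in N(y)$ means that $Ph=0$ and that, in each inequality component, $h\le0\le y$ and $hy=0$ almost everywhere.

Let $\Pi$ replace each inequality component by its positive part and leave every other component of $Y$ or $X$ unchanged. This map is nonexpansive in both norms. For any $\tau>0$, checking one component at a time shows that

$$h\in N(y)\quad\Longleftrightarrow\quad y=\Pi(y+\tau h).$$

Let $w_*=(z_*,y_*)\in X_\infty$ solve (3) for $p=p_*$, and define

$$G_p(z,y)=(\nabla_z\mathcal L_p(z,y),\,h_p(z)).$$

Our first assumption concerns smoothness.

**(A1)** For $p$ near $p_*$ and $w=(z,y)$ in a fixed neighborhood of $w_*$ in $X_\infty$, the $z$-derivative of $\mathcal L_p$ is represented, through $\langle\cdot,\cdot\rangle$, by $\nabla_z\mathcal L_p\in Z_\infty$, and $G_p$ is Fréchet differentiable as a map into $X_\infty$, with split derivative. As $(p,w)\to(p_*,w_*)$, we have $G_p(w)\to G_{p_*}(w_*)$ in $X_\infty$, and $G_p'(w)\to G_*':=G_{p_*}'(w_*)$ in both operator norms.

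Since $\mathcal L_p$ is affine in $y$,

$$G_*'=\begin{pmatrix}B&D^*\\ D&0\end{pmatrix},\qquad B=\nabla^2_{zz}\mathcal L_{p_*}(w_*),\quad D=h_{p_*}'(z_*), \tag{4}$$

and the blocks $B$, $D$, and $D^*$ are split. The other two assumptions involve only the 2-norm.

**(A2)** $D$ maps $Z_2$ onto $Y_2$.

**(A3)** For some $\alpha>0$, we have $\langle Bz,z\rangle\ge\alpha\|z\|_2^2$ whenever $z\in Z_2$ and $PDz=0$.

**Lemma 2.** *If* (A2) *and* (A3) *hold, then there are $\sigma,\rho,a>0$ such that, for all $y\in Y_2$ and $z\in Z_2$,*

$$\|D^*y\|_2\ge\sigma\|y\|_2,\qquad \langle Bz,z\rangle+\rho\|PDz\|_2^2\ge a\|z\|_2^2. \tag{5}$$

*Proof.* By the open mapping theorem, the restriction of $D$ to $(\ker D)^\perp$ has a bounded inverse $R$. The identity $y=R^*D^*y$ gives the first inequality.

For the second, write $z=z_0+z_1$ with $z_1=RPDz$. Then $PDz_0=0$, so

$$\langle Bz,z\rangle\ge\alpha\|z_0\|_2^2-2\|B\|_2\|z_0\|_2\|z_1\|_2-\|B\|_2\|z_1\|_2^2\ge\frac\alpha2\|z_0\|_2^2-c\|z_1\|_2^2,$$

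where $c=\|B\|_2+2\|B\|_2^2/\alpha$. Take $\rho=(c+\alpha/2)\|R\|_2^2$ and $a=\alpha/4$. □

**Theorem 1.** *Suppose that $w_*$ solves* (3) *for $p=p_*$ and that* (A1)–(A3) *hold. Then, for $p$ near $p_*$, the system* (3) *has exactly one solution $w_p=(z_p,y_p)$ in a fixed neighborhood of $w_*$ in $X_\infty$, and $w_p\to w_*$ as $p\to p_*$. There is a constant $\kappa$ such that*

$$\|w_p-w_q\|_\infty\le\kappa\|G_p(w_p)-G_q(w_p)\|_\infty \tag{6}$$

*for $p$ and $q$ near $p_*$. Moreover, for $p$ near $p_*$ and all $z$ in a fixed neighborhood of $z_*$ in $Z_\infty$,*

$$\mathcal L_p(z,y_p)+\rho\|Ph_p(z)\|_2^2\ge C_p(z_p)+\frac a4\|z-z_p\|_2^2 . \tag{7}$$

*If $z$ is feasible in* (2), *the left side of* (7) *is at most $C_p(z)$. Hence $z_p$ is a strict local minimizer of* (2).

*Proof.* *Step 1 (A Fixed Point Equation).* For constants $\mu,\tau>0$ to be chosen, define a split operator $\Lambda$ and a map $\Gamma_p$ by

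$$\begin{gathered}\Lambda(z,y)=\big(z+\rho D^*Py,\ \ \mu D(z+\rho D^*Py)-y\big),\\ \Gamma_p(w)=\Pi\big(w-\tau\Lambda G_p(w)\big).\end{gathered} \tag{8}$$

The equation $\Gamma_p(z,y)=(z,y)$ holds if and only if

$$\nabla_z\mathcal L_p(z,y)+\rho D^*Ph_p(z)=0\quad\text{and}\quad y=\Pi(y+\tau h_p(z)).$$

The second relation says that $h_p(z)\in N(y)$, which includes $Ph_p(z)=0$. The fixed points of $\Gamma_p$ are therefore exactly the solutions of (3).

*Step 2 (Contraction).* Put $B_\rho=B+\rho D^*PD$. For $w=(z,y)$, formula (4) gives

$$\Lambda G_*'w=\big(B_\rho z+D^*y,\ \ \mu D(B_\rho z+D^*y)-Dz\big).$$

In the inner product with $w$, the terms $\langle D^*y,z\rangle$ and $-\langle Dz,y\rangle$ cancel. By (5),

$$\begin{aligned}\langle\Lambda G_*'w,w\rangle&=\langle B_\rho z,z\rangle+\mu\langle B_\rho z,D^*y\rangle+\mu\|D^*y\|_2^2\\ &\ge\Big(a-\frac\mu2\|B_\rho\|_2^2\Big)\|z\|_2^2+\frac{\mu\sigma^2}2\|y\|_2^2 .\end{aligned}$$

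With $\mu=a/\|B_\rho\|_2^2$, this is at least $\gamma\|w\|_2^2$ for some $\gamma>0$. Hence the split operator $Q=\mathrm{Id}-\tau\Lambda G_*'$ satisfies

$$\|Qw\|_2^2\le\big(1-2\tau\gamma+\tau^2\|\Lambda G_*'\|_2^2\big)\|w\|_2^2 .$$

Fix $\tau$ so small that $\theta:=\|Q\|_2<1$. With $c$ as in Lemma 1, choose $b>c/(1-\theta)$ and define

$$|||w|||=\|w\|_\infty+b\|w\|_2 .$$

This norm is equivalent to $\|\cdot\|_\infty$, and (1) yields

$$|||Qw|||\le\theta\|w\|_\infty+(c+\theta b)\|w\|_2\le(\theta+c/b)\,|||w||| .$$

Choose $\theta'$ with $\theta+c/b<\theta'<1$. By (A1), the operator $\mathrm{Id}-\tau\Lambda G_p'(w)$ has $|||\cdot|||$-norm at most $\theta'$ for $p$ near $p_*$ and $w$ in some ball $\mathcal U=\{w:|||w-w_*|||\le\delta\}$. Since $\Pi$ is nonexpansive in $|||\cdot|||$, the mean value inequality shows that $\Gamma_p$ has Lipschitz constant $\theta'$ on $\mathcal U$.

*Step 3 (Existence and Stability).* As $p\to p_*$, we have $\Gamma_p(w_*)\to\Gamma_{p_*}(w_*)=w_*$. For $p$ near $p_*$, therefore, $|||\Gamma_p(w_*)-w_*|||\le(1-\theta')\delta$, and $\Gamma_p$ maps $\mathcal U$ into itself. It has a unique fixed point $w_p\in\mathcal U$.

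Writing $w_p-w_q=[\Gamma_p(w_p)-\Gamma_q(w_p)]+[\Gamma_q(w_p)-\Gamma_q(w_q)]$, we find that

$$(1-\theta')\,|||w_p-w_q|||\le\tau\,|||\Lambda(G_p(w_p)-G_q(w_p))|||.$$

This proves (6). Taking $p=p_*$ in (6) shows that $w_q\to w_*$ as $q\to p_*$.

*Step 4 (Minimality).* Choose $\eta>0$ with $\eta/2+\rho\eta^2\le a/4$. By (A1) and Step 3, there is an open ball about $z_*$ in $Z_\infty$ that, for $p$ near $p_*$, contains $z_p$ and on which

$$\|\nabla^2_{zz}\mathcal L_p(z,y_p)-B\|_2\le\eta,\qquad\|h_p'(z)-D\|_2\le\eta .$$

Let $z$ lie in this ball and put $\zeta=z-z_p$. Since $Ph_p(z_p)=0$, the mean value inequality gives

$$\|PD\zeta\|_2\le\|Ph_p(z)\|_2+\eta\|\zeta\|_2 .$$

By (3), $\mathcal L_p(w_p)=C_p(z_p)$ and $\nabla_z\mathcal L_p(w_p)=0$. Taylor's formula and (5) now give

$$\begin{aligned}\mathcal L_p(z,y_p)-C_p(z_p)&\ge\frac12\langle B\zeta,\zeta\rangle-\frac\eta2\|\zeta\|_2^2\\ &\ge\frac{a-\eta}2\|\zeta\|_2^2-\frac\rho2\|PD\zeta\|_2^2\\ &\ge\Big(\frac a2-\frac\eta2-\rho\eta^2\Big)\|\zeta\|_2^2-\rho\|Ph_p(z)\|_2^2,\end{aligned}$$

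which proves (7). If $z$ is feasible, then $Ph_p(z)=0$ and $\langle y_p,h_p(z)\rangle\le0$, so the left side of (7) is at most $C_p(z)$. □

## 3. The Optimal Control Problem

Write $x_e=(x(0),x(1))$. The problem studied in [4, Section 5] is

$$\begin{aligned}&\text{minimize}\quad C_p(x,u)=\Psi_p(x_e)+\int_0^1\varphi_p(x(t),u(t))\,dt\\ &\text{subject to}\quad \dot x=f_p(x,u),\quad\Phi_p(x_e)=0,\quad x\in W^{1,\infty},\quad u\in L^\infty,\\ &\qquad\qquad\quad\ g_p^i(u(t))\le0\ \text{ for } i\in I(t),\qquad g_p^i(u(t))=0\ \text{ for } i\in J(t).\end{aligned} \tag{9}$$

Here $x(t)\in R^n$, $u(t)\in R^m$, $\Phi_p$ has values in $R^k$, and $g_p$ has values in $R^l$. Pointwise relations hold almost everywhere. The sets $I(t)$ and $J(t)$ are disjoint subsets of $\{1,\dots,l\}$, and $I^i=\{t:i\in I(t)\}$ and $J^i=\{t:i\in J(t)\}$ are measurable. We put $A=I\cup J$. A superscript $A$ or $J$ selects the components with indices in that set.

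Define

$$H_p=\varphi_p+\lambda^Tf_p+\nu^Tg_p,\qquad \ell_p=\Psi_p+\beta^T\Phi_p,$$

and let $\nabla_0\ell_p$ and $\nabla_1\ell_p$ be the gradients of $\ell_p$ with respect to $x(0)$ and $x(1)$. For $\omega=(x,u,\lambda,\nu,\beta)$ in $\Omega=W^{1,\infty}\times L^\infty\times W^{1,\infty}\times L^\infty\times R^k$, set

$$T_p(\omega)=\Big(\dot x-f_p,\ \ \Phi_p,\ \ \dot\lambda+\nabla_xH_p,\ \ \big(\lambda(0)+\nabla_0\ell_p,\,-\lambda(1)+\nabla_1\ell_p\big),\ \ \nabla_uH_p,\ \ g_p\Big). \tag{10}$$

This is an element of $W=L^\infty\times R^k\times L^\infty\times R^{2n}\times L^\infty\times L^\infty$. The first-order conditions for (9) are

$$\begin{cases}\text{the first five components of } T_p(\omega)\text{ vanish},\\ g_p^i(u)\le0\le\nu^i\ \text{ and }\ \nu^ig_p^i(u)=0\quad\text{for } i\in I(t),\\ g_p^i(u)=0\quad\text{for } i\in J(t),\qquad \nu^i=0\quad\text{for } i\notin A(t).\end{cases} \tag{11}$$

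Let $\omega_*\in\Omega$ solve (11) for $p=p_*$. A subscript $*$ denotes evaluation at $(p_*,\omega_*)$, and

$$L(x,u)=\nabla_xf_*\,x+\nabla_uf_*\,u-\dot x .$$

The hypotheses of [4, Theorem 4] are as follows.

**Smoothness.** There is a closed set $\Delta\subset R^{n+m}$ that contains a ball of fixed positive radius about $(x_*(t),u_*(t))$ for almost every $t$. The functions $f_p$ and $g_p$, and the first two derivatives of $f_p$, $\varphi_p$, and $g_p$, are jointly continuous for $p$ near $p_*$ and $(x,u)\in\Delta$. The function $\Phi_p$, and the first two derivatives of $\Phi_p$ and $\Psi_p$, are jointly continuous near $p_*$ and $(x_*(0),x_*(1))$.

**Independence.** For some $\alpha>0$ and almost every $t$,

$$\Big|\sum_{i\in A(t)}v^i\nabla g_*^i(t)\Big|\ge\alpha|v|\qquad\text{for all } v=(v^i)_{i\in A(t)}.$$

**Controllability.** For every $e\in R^k$, the system

$$\nabla\Phi_*x_e=e,\qquad L(x,u)=0,\qquad\nabla g_*^Au=0$$

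has a solution $(x,u)\in W^{1,\infty}\times L^\infty$.

**Coercivity.** For some $\alpha>0$,

$$x_e^T\nabla^2\ell_*\,x_e+\int_0^1\begin{pmatrix}x\\u\end{pmatrix}^T\nabla^2_{(x,u)}H_*\begin{pmatrix}x\\u\end{pmatrix}dt\ge\alpha\big(\|x\|_{L^2}^2+\|u\|_{L^2}^2\big) \tag{12}$$

whenever $x\in H^1$ and $u\in L^2$ satisfy $\nabla\Phi_*x_e=0$, $L(x,u)=0$, and $\nabla g_*^Ju=0$.

**Remark.** We have spelled out three conventions that are tacit in [4]: an index listed in both $I(t)$ and $J(t)$ counts as an equality, the multiplier of an absent constraint is zero, and the derivatives of $\Psi_p$ are as regular as those of $\Phi_p$.

To write (9) in the form (2), we use the coordinates $z=(x(0),\dot x,u)$ and $y=(\beta,\lambda,\nu)$, with

$$Z_r=R^n\times L^r\times L^r,\qquad Y_r=R^k\times L^r\times\prod_iL^r(J^i)\times\prod_iL^r(I^i).$$

The factors $L^r(I^i)$ are the inequality components. The norm of $Z_r$ is equivalent to that of $W^{1,r}\times L^r$. The constraint map is

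$$h_p(z)=\big(\Phi_p(x_e),\ f_p(x,u)-\dot x,\ g_p^A(u)\big),$$

and the Lagrangian is $\mathcal L_p=\ell_p+\int_0^1(H_p-\lambda^T\dot x)\,dt$. Substituting $x(t)=x(0)+\int_0^t\dot x$ and interchanging the order of integration, we obtain

$$\nabla_z\mathcal L_p=\Big(\nabla_0\ell_p+\nabla_1\ell_p+\int_0^1\nabla_xH_p,\quad \nabla_1\ell_p+\int_t^1\nabla_xH_p-\lambda(t),\quad\nabla_uH_p\Big). \tag{13}$$

**Lemma 3.** *The Smoothness, Independence, Controllability, and Coercivity Assumptions imply* (A1)–(A3).

*Proof.* Since $(x_*,u_*)$ is bounded, we may take $\Delta$ compact. The functions listed under Smoothness are then uniformly continuous for each $p$, and they converge uniformly as $p\to p_*$. Hence $G_p$, given by (13) and $h_p$, is Fréchet differentiable in $X_\infty$ near $w_*$, and $G_p(w)\to G_{p_*}(w_*)$ as $(p,w)\to(p_*,w_*)$.

The derivative $G_p'(w)$ is built by sums and products from three kinds of operators:

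- coordinate maps;
- the maps $(x(0),\dot x)\mapsto x$, $(x(0),\dot x)\mapsto x_e$, $v\mapsto\int_0^1v$, and $v\mapsto\int_t^1v$, which are smoothing by the Schwarz inequality;
- multiplication by bounded matrices formed from the multipliers and the first two derivatives of the data.

Each of these is split. Only the matrices depend on $(p,w)$, and they converge uniformly as $(p,w)\to(p_*,w_*)$. This proves (A1).

Next, $Dz=(\nabla\Phi_*x_e,\,L(x,u),\,\nabla g_*^Au)$. Let $(e,s,d)\in Y_2$. By Independence, the operator $\nu\mapsto\sum_{i\in A}\nu^i\nabla g_*^i$ is bounded below in $L^2$, so its adjoint $u\mapsto\nabla g_*^Au$ is onto. Choose $u\in L^2$ with $\nabla g_*^Au=d$, and solve the linear differential equation $L(x,u)=s$. By Controllability, we can add a pair that changes the first component of $Dz$ to $e$ and leaves the other two unchanged. This proves (A2).

Finally, $\langle Bz,z\rangle$ is the left side of (12), and $PDz=0$ is the system of constraints imposed there. When $L(x,u)=0$, the norm $\|\dot x\|_{L^2}$ is bounded by a constant times $\|x\|_{L^2}+\|u\|_{L^2}$. Since also $|x(0)|\le\|x\|_{L^2}+\|\dot x\|_{L^2}$, inequality (12) implies (A3). □

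## 4. Stability of Solutions

The following result contains Theorem 4 of [4].

**Theorem 2.** *Suppose that $\omega_*\in\Omega$ solves* (11) *for $p=p_*$, and that the Smoothness, Independence, Controllability, and Coercivity Assumptions hold. Then, for $p$ near $p_*$, the system* (11) *has exactly one solution $\omega_p$ in a fixed neighborhood of $\omega_*$, and $\omega_p\to\omega_*$ as $p\to p_*$. There is a constant $\kappa$ such that*

$$\|\omega_p-\omega_q\|_\Omega\le\kappa\|T_p(\omega_p)-T_q(\omega_p)\|_W \tag{14}$$

*for all $p$ and $q$ near $p_*$. The pair $(x_p,u_p)$ is a strict local minimizer of* (9). *In fact, for some $\gamma>0$ independent of $p$,*

$$C_p(x,u)\ge C_p(x_p,u_p)+\gamma\big(\|x-x_p\|_{H^1}^2+\|u-u_p\|_{L^2}^2\big) \tag{15}$$

*for every feasible $(x,u)$ in a fixed neighborhood of $(x_*,u_*)$ in $W^{1,\infty}\times L^\infty$.*

*Proof.* The second component of (13) vanishes if and only if $\lambda\in W^{1,\infty}$, $\dot\lambda=-\nabla_xH_p$, and $\lambda(1)=\nabla_1\ell_p$. In that case the first component equals $\nabla_0\ell_p+\lambda(0)$. Thus (3) and (11) have the same solutions. By Lemma 3, Theorem 1 applies and gives existence, local uniqueness, and (15).

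It remains to translate (6) into (14). Let $\omega\in\Omega$, with $\nu$ supported in $A$, correspond to $w\in X_\infty$. If $s$ and $(b_0,b_1)$ are the third and fourth components of $T_p(\omega)$, then the first two components of (13) equal

$$b_0+b_1+\int_0^1s\qquad\text{and}\qquad b_1+\int_t^1s .$$

The other components of $G_p(w)$ are, up to sign and restriction to $A$, components of $T_p(\omega)$. Hence $G_p(w)$ is the image of $T_p(\omega)$ under a bounded linear map independent of $p$, and (6) gives

$$\|w_p-w_q\|_\infty\le\kappa'\|T_p(\omega_p)-T_q(\omega_p)\|_W$$

for some constant $\kappa'$. This bounds every part of $\|\omega_p-\omega_q\|_\Omega$ except the derivative of $\lambda_p-\lambda_q$. For that term, the adjoint equation gives

$$\dot\lambda_p-\dot\lambda_q=\big[\nabla_xH_q(\omega_q)-\nabla_xH_q(\omega_p)\big]+\big[\nabla_xH_q(\omega_p)-\nabla_xH_p(\omega_p)\big].$$

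By Smoothness, the first bracket is bounded by a constant times $\|w_p-w_q\|_\infty$. The second is the third component of $T_q(\omega_p)-T_p(\omega_p)$. This proves (14). Taking $p=p_*$ in (14) shows that $\omega_q\to\omega_*$ in $\Omega$. □

We conclude with the problem whose control constraint is $g_p(u)\le0$, that is, (9) with $I=\{1,\dots,l\}$ and $J$ empty. As in [4], the hypotheses can be restricted to the nearly active constraints. For $\varepsilon>0$, put

$$A_\varepsilon(t)=\{i:g_*^i(t)\ge-\varepsilon\},\qquad J_\varepsilon(t)=\{i:\nu_*^i(t)>\varepsilon\}.$$

The next statement contains Corollary 2 of [4].

**Corollary 1.** *Suppose that $\omega_*\in\Omega$ solves the first-order conditions of the problem with constraint $g_p(u)\le0$ for $p=p_*$, and that Smoothness holds. If, for some $\varepsilon>0$, Independence and Controllability hold with $A_\varepsilon$ in place of $A$, and Coercivity holds with $J_\varepsilon$ in place of $J$, then all the conclusions of Theorem 2 hold for this problem.*

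*Proof.* By complementarity, $J_\varepsilon\subset A_\varepsilon$, $g_*^i=0$ for $i\in J_\varepsilon$, and $\nu_*^i=0$ for $i\notin A_\varepsilon$. Hence $\omega_*$ solves (11) for the auxiliary problem (9) with $J=J_\varepsilon$ and $I=A_\varepsilon\setminus J_\varepsilon$. Theorem 2 applies to this auxiliary problem.

For $(p,\omega)$ near $(p_*,\omega_*)$, we have $\nu^i\ge\varepsilon/2$ for $i\in J_\varepsilon$ and $g_p^i(u)\le-\varepsilon/2$ for $i\notin A_\varepsilon$. The original and auxiliary first-order systems therefore have the same solutions near $\omega_*$. This gives existence, uniqueness, convergence, and (14).

To prove (15), let $(x,u)$ be feasible in the original problem and close to $(x_*,u_*)$, with $p$ close to $p_*$. Let $h_p$, $P$, and $\rho$ be those of the auxiliary problem. The only components of $Ph_p(z)$ that can be nonzero are the $g_p^i(u)$ with $i\in J_\varepsilon$. These lie in $[-\varepsilon/(2\rho),0]$, so

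$$\nu_p^i\,g_p^i(u)+\rho\,g_p^i(u)^2\le0\qquad\text{for } i\in J_\varepsilon .$$

For the remaining indices, $\nu_p^ig_p^i(u)\le0$. Summing and integrating gives

$$\langle y_p,h_p(z)\rangle+\rho\|Ph_p(z)\|_2^2\le0 .$$

The left side of (7) is again at most $C_p(z)$, and (15) follows. □

## References

1. Chen L, Wei J (2022) Transformed primal-dual methods for nonlinear saddle point systems. arXiv:2208.02444
2. Di Pillo G, Grippo L (1979) A new class of augmented Lagrangians in nonlinear programming. SIAM J Control Optim 17:618–628
3. Dontchev AL, Hager WW (1993) Lipschitzian stability in nonlinear control and optimization. SIAM J Control Optim 31:569–603
4. Dontchev AL, Hager WW, Poore AB, Yang B (1995) Optimality, stability, and convergence in nonlinear control. Appl Math Optim 31:297–326
5. Dontchev AL, Krastanov MI, Veliov VM (2019) On the existence of Lipschitz continuous optimal feedback control. Vietnam J Math 47:579–597
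6. Dontchev AL, Malanowski K (1999) A characterization of Lipschitzian stability in optimal control. In: Ioffe A, Reich S, Shafrir I (eds) Calculus of Variations and Optimal Control. Chapman & Hall/CRC, Boca Raton, pp 62–76
7. Dunn JC, Tian T (1992) Variants of the Kuhn–Tucker sufficient conditions in cones of nonnegative functions. SIAM J Control Optim 30:1361–1384
8. Hager WW (1985) Approximations to the multiplier method. SIAM J Numer Anal 22:16–46
9. Hestenes MR (1951) Applications of the theory of quadratic forms in Hilbert space to the calculus of variations. Pacific J Math 1:525–581
10. Ionescu Tulcea CT, Marinescu G (1950) Théorie ergodique pour des classes d'opérations non complètement continues. Ann of Math 52:140–147
11. Jork NA, Osmolovskii NP, Veliov VM (2024) Strong metric (sub)regularity in optimal control. arXiv:2409.19452
12. Lions JL, Stampacchia G (1967) Variational inequalities. Comm Pure Appl Math 20:493–519
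13. Malanowski K (2001) Stability and sensitivity analysis for optimal control problems with control-state constraints. Dissertationes Math 394
14. Maurer H (1981) First- and second-order sufficient optimality conditions in mathematical programming and optimal control. Math Programming Stud 14:163–177
15. Robinson SM (1980) Strongly regular generalized equations. Math Oper Res 5:43–62
16. Tian T, Dunn JC (1994) On the gradient projection method for optimal control problems with nonnegative $L^2$ inputs. SIAM J Control Optim 32:517–537
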